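\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\hat{\widehat}
\def\tilde{\widetilde}
\def\ErrCV{\hat{\mathrm{Err}}{}^{\mathrm{CV}}}
\def\ErrFZ{\hat{\mathrm{Err}}{}^{\mathrm{ACV}}}
\def\ErrA{\tilde{\mathrm{Err}}}
\def\ErrB{\overline{\mathrm{Err}}}
\def\cL{{\mathcal L}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\ID{\mathrm{I}}
\def\eps{\epsilon}

\begin{document}

\title{\bf Design Skewness and the Sharp Accuracy of Approximate
Cross-Validation under Bregman Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan and Zhang (2005) approximated the leave-one-out local-likelihood
estimates, and the cross-validated Bregman prediction error, by formulas
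that need no refitting. We find the order of the error of the leave-one-out
formula when the number $d$ of covariates may grow in proportion to the local
sample size $N$. The error is at most of order $\tau/N^2$, where
$\tau\in[d,d^{3/2}]$ measures the size of cubic forms in the covariates, and
every order in this range is attained. One may take $\tau=d$ for every
sub-Gaussian design, however dependent, skewed or discrete, while a design of
two-factor interactions produces an error of order $d^{3/2}/N^2$. In
parametric models with $d$ proportional to $n$, these two rates are $n^{-1}$
and $n^{-1/2}$. In the null model, the leading constant is expressed through
Mardia's multivariate skewness. An explicit correction reduces the error to
$d^2/N^3$, whatever the value of $\tau$. The upper bounds cover unpenalized
logistic and Poisson regression, and do not require the model to be correct.
\end{abstract}

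\noindent{\bf Key words and Phrases}: Diverging dimension; Leave-one-out
formula; Local likelihood; Multivariate skewness; Varying-coefficient model.

\noindent{\bf Short title}: Sharp Accuracy of Approximate Cross-Validation

\section{Introduction}

Leave-one-out cross-validation (CV) estimates prediction error under any loss
function, at the price of one refit per observation. For least-squares fits,
the refits are known in closed form. For likelihood fits, they are commonly
replaced by one Newton step from the full-data estimate (Pregibon 1981; see
also Xiang and Wahba 1996). Fan and Zhang (2005) and Zhang (2008) developed
this device for local-likelihood estimation in generalized varying-coefficient
models, with loss measured by a Bregman divergence. Their main results,
Propositions 1, 2, 6 and 7 of the 2005 paper, are approximate identities
without remainder bounds. They assume that the variance function is bounded
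away from zero, which does not hold over the whole Bernoulli or Poisson
family, and they do not consider a growing number of covariates.

Error bounds have since been obtained for parametric fits with $n$
observations and $d$ coefficients. For fixed $d$, the error is of order
$n^{-2}$ (see Wilson, Kasy and Mackey 2020). For Gaussian covariates with $d$
proportional to $n$, Rahnama Rad and Maleki (2020) bounded the error in the
leave-one-out prediction by $n^{-1/2}$ times logarithmic factors. Bellec
(2025, 2026) and Lin et al.\ (2026) treated nonsmooth penalties, the latter
with the rate $n^{-1/2}\ln^{3/2}n$. For unpenalized logistic regression with
Gaussian covariates and $d\ll n^{1/2}$, Rubinstein and Hopkins (2025) showed
that the error in the coefficient vector is $d/n^2$ up to logarithms. The
Cauchy--Schwarz inequality turns this into $d^{3/2}/n^2$ for the prediction at
the deleted point, which matches $n^{-1/2}$ at $d\asymp n$.

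We show that the true order depends on the third-order structure of the
design. Let $N$ be the local sample size, and suppose that linear forms in the
covariates have bounded moments. We prove that the leave-one-out prediction is
reproduced with mean absolute error $O(\tau/N^2)$, where $\tau$ is the
``cubic index'' of the design, a number between $d$ and $d^{3/2}$. There is no
logarithmic factor. Without a penalty, $d$ may be a small multiple of $N$;
with a ridge penalty, it may be any multiple. For all sub-Gaussian designs one
can take $\tau=d$, so the rate $n^{-1/2}$ improves to $n^{-1}$ with no
assumption of normality, symmetry or independence of coordinates. This
improvement does not extend to sub-exponential designs. For logistic
regression on two-factor interactions, the error has exact order $n^{-1/2}$,
and all intermediate orders occur as well. An explicit cubic correction
removes the dependence on $\tau$. We also find that the closed-form criterion
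of Fan and Zhang (2005) can be much less accurate than the one obtained by
substituting their formula for the canonical parameter directly into the loss.
Nonsmooth penalties and the misclassification loss are not treated here.

The leading term of the error is a sum of cubes of off-diagonal entries of the
hat matrix. Bounding its terms one by one gives $d^{3/2}/N^2$. Our main step
is to show that each term may be replaced by its average over a single
observation, after which the cubic index can be used twice. The argument
builds on the leave-one-out analysis of El Karoui (2018), the
self-concordance condition of Bach (2010), the small-ball method of
Koltchinskii and Mendelson (2015), and a decomposition due to Bousquet,
Klochkov and Zhivotovskiy (2020). The evaluation of $\tau$ for sub-Gaussian
designs rests on theorems of van Handel (2025) and Hua, Song and Tudose
(2026), which Chen and Sanz-Alonso (2026) have already applied to moment
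tensors.

Section \ref{sect-2} sets up the estimators and defines the cubic index.
Section \ref{sect-3} gives the upper bounds, and Section \ref{sect-4} shows
that they are attained. The Appendix lists the conditions and contains all
proofs.

\section{Prediction Error of Local-Likelihood Estimates} \label{sect-2}

Let $(U_j,X_j,Y_j)$, $j=1,\ldots,n$, be independent copies of $(U,X,Y)$, with
$U\in[0,1]$ and $X\in{\mathbb R}^d$. The working model is an exponential
family with cumulant function $b$ and canonical parameter $X^TA(U)$. The
choices $b(\theta)=\theta^2/2$, $\ln(1+e^\theta)$ and $e^\theta$ give the
Gaussian, Bernoulli and Poisson families. We do not assume that the working
model is true, or that the regression function is smooth.

\subsection{Local Likelihood}

Fix a degree $p\ge0$, a kernel $K$ scaled so that $K(0)=1$, and a bandwidth
$h\in(0,\infty]$. Put $h_*=\min(h,1)$ and $N=nh_*$. At a fitting point $u$,
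let
$$
K_j=K\{(U_j-u)/h\},\qquad t_j=(U_j-u)/h_*,\qquad
z_j=(1,t_j,\ldots,t_j^p)^T\otimes X_j .
$$
The local estimate $\hat\beta$ minimizes
\begin{equation} \label{b1}
\cL(\beta)=\sum_{j=1}^n K_j\{b(z_j^T\beta)-Y_jz_j^T\beta\}
+\lambda N|\beta|^2/2 .
\end{equation}
The value $\lambda=0$ gives the estimator of Fan and Zhang (2005, Section 5),
up to a rescaling of the coefficients; a ridge term was used by Fan and Chen
(1999). Univariate nonparametric regression is the case $X\equiv1$. The
parametric generalized linear model is the case $p=0$, $h=\infty$, where
$N=n$.

Whenever the $i$th observation is being predicted, the fitting point is
$u=U_i$, and we suppress it in the notation. Let $\hat\beta^{-i}$ minimize
(\ref{b1}) without its $i$th summand, and set
$$
\hat\theta_i=z_i^T\hat\beta,\qquad \hat m_i=b'(\hat\theta_i),\qquad
\hat\theta_i^{-i}=z_i^T\hat\beta^{-i}.
$$

\subsection{Cross-Validated Bregman Divergence}

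A concave function $q$ generates the loss $Q(y,m)=q(m)+q'(m)(y-m)-q(y)$; see
Efron (2004). Examples are the quadratic loss, the deviance, and the
exponential loss of boosting. The quantity to be approximated is
\begin{equation} \label{b2}
\ErrCV=\sum_{i=1}^n Q(Y_i,b'(\hat\theta_i^{-i})).
\end{equation}
With $\chi(\theta)=-q''(b'(\theta))b''(\theta)$, we have
\begin{equation} \label{b3}
\partial Q(y,b'(\theta))/\partial\theta=-\chi(\theta)\{y-b'(\theta)\}.
\end{equation}
Here $\chi=2$ for the deviance and $\chi=2b''$ for the quadratic loss.

\subsection{Cubic Index}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and
$\|\xi\|_k=(E|\xi|^k)^{1/k}$. For an event $\cG$, put
$\|\xi\|_{k,\cG}=\|\xi\,\ID(\cG)\|_k$. Throughout, $\kappa_0,\kappa_1,\ldots$
is a sequence of constants that stays fixed while $n$, $d$ and $h$ vary.

\begin{definition}
A number $\tau\in[d,d^{3/2}]$ is a \textsl{cubic index} of the design if,
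conditionally on each value of $U$,
\begin{equation} \label{b4}
\|\langle T,X^{\otimes3}\rangle\|_k\le\kappa_k\,\tau^{1/2}|T|
\quad\mbox{for all } T\in({\mathbb R}^d)^{\otimes3} \mbox{ and } k\ge1 .
\end{equation}
\end{definition}

The positive constants $c$, $C$ and $C_k$ below depend only on $b$, $K$, $p$,
$\lambda$, the constants in the conditions, the numbers $\eta$ and $\alpha$
where these occur, and $k$ where indicated. They do not depend on $n$, $d$,
$h$, $i$ or $\tau$.

\section{Accuracy of Approximate Cross-Validation} \label{sect-3}

\subsection{Leave-One-Out Formulas with Remainders}

Let $\hat S=\nabla^2\cL(\hat\beta)$ and
$H_i=b''(\hat\theta_i)z_i^T\hat S^{-1}z_i$. The formulas of Fan and Zhang
(2005) for the coefficients and the canonical parameter are
\begin{equation} \label{c1}
\tilde\beta^{-i}=\hat\beta-\frac{Y_i-\hat m_i}{1-H_i}\,\hat S^{-1}z_i,\qquad
\tilde\theta_i^{-i}=\hat\theta_i-\frac{H_i}{1-H_i}\,
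\frac{Y_i-\hat m_i}{b''(\hat\theta_i)} .
\end{equation}
We also consider the corrected formula
\begin{equation} \label{c2}
\overline\theta{}_i^{-i}=\tilde\theta_i^{-i}
-\frac{(Y_i-\hat m_i)^2}{2(1-H_i)^3}
\sum_{j\ne i}K_jb'''(z_j^T\hat\beta)(z_j^T\hat S^{-1}z_i)^3 .
\end{equation}
It needs no further matrix inversion. Corrections by higher derivatives are
familiar; see Giordano, Jordan and Broderick (2019). Our main result is the
following.

\begin{proposition} \label{prop1}
Assume conditions {\rm (A)--(C)} of the Appendix, and let $\tau$ be a cubic
index. For each $i$ there is an event $\cG$, on which $\hat\beta$ and
$\hat\beta^{-i}$ exist uniquely and $H_i<1$, such that for all $k\ge1$ we have
$P(\cG^c)\le C_kN^{-k}$ and
\begin{align}
\|\hat\beta^{-i}-\tilde\beta^{-i}\|_{k,\cG}&\le C_k\,d/N^2, \label{c3}\\
\|\hat\theta_i^{-i}-\tilde\theta_i^{-i}\|_{1,\cG}&\le C\,\tau/N^2, \label{c4}\\
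\|\hat\theta_i^{-i}-\tilde\theta_i^{-i}\|_{k,\cG}
&\le C_k\{\tau/N^2+d^2(\ln N)/N^3\}, \label{c5}\\
\|\hat\theta_i^{-i}-\overline\theta{}_i^{-i}\|_{k,\cG}&\le C_k\,d^2/N^3.
\label{c6}
\end{align}
\end{proposition}

Some exceptional event is unavoidable, because the logistic MLE fails to exist
with positive probability. The conditions involve only the law of one
observation and the ratio $d/N$. Existence of the estimates and curvature of
the sample likelihood are part of the conclusion.

Since $|z_i|$ is of order $d^{1/2}$, the bound (\ref{c3}) alone gives
$d^{3/2}/N^2$ for the prediction. The error vector depends on $z_i$ and may be
aligned with it. The content of (\ref{c4}) is that the cubic index controls
this alignment.

\subsection{Total Prediction Error}

Let $\ErrA$ and $\ErrB$ be obtained from (\ref{b2}) by substituting
$\tilde\theta_i^{-i}$ and $\overline\theta{}_i^{-i}$, respectively, for
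$\hat\theta_i^{-i}$.

\begin{proposition} \label{prop2}
Assume conditions {\rm (A)--(D)}, let $\tau$ be a cubic index, and let
$N\ge n^\eta$ for a fixed $\eta>0$. There is an event $\cG$, with
$P(\cG^c)\le C_kn^{-k}$ for all $k$, such that
\begin{equation} \label{c7}
\|\ErrCV-\ErrA\|_{1,\cG}\le C\,n\tau/N^2,\qquad
\|\ErrCV-\ErrB\|_{1,\cG}\le C\,nd^2/N^3 .
\end{equation}
Moreover, take any grid of at most $n^{1/\eta}$ bandwidths that satisfy these
assumptions. With probability at least $1-C_kn^{-k}$, the two absolute
differences are at most $n^{1+\eta}\tau/N^2$ and $n^{1+\eta}d^2/N^3$,
respectively, at every bandwidth in the grid.
\end{proposition}

Hence the grid minimizer of $\ErrA$ minimizes $\ErrCV$ up to the sum of the
tolerances at the two minimizers. For small $h$, the bound $n\tau/N^2$ may be
compared with the effective number of parameters, which is of order $d/h$.
When $\tau=d$, their ratio is $1/N$ in every dimension. In the parametric case
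with $\tau=d$, the \emph{sum} of all $n$ losses is reproduced within
$O_P(d/n)$.

\subsection{Size of the Cubic Index}

In the next result, the assumptions are conditional on $U$ and uniform in its
value. The constants $\kappa_k$ may have to be enlarged, by amounts that do
not depend on $d$.

\begin{proposition} \label{prop3}
Assume condition {\rm (B2)}.
\begin{itemize}
\item[$(a)$] $\tau=d^{3/2}$ is always a cubic index.
\item[$(b)$] If $X$ is sub-Gaussian, that is,
$E\exp\{(v^TX)^2/\kappa_0^2\}\le2$ for all unit vectors $v$, then $\tau=d$ is
a cubic index.
\item[$(c)$] If the coordinates of $X$ are independent, then $\tau=d$ is a
cubic index.
\end{itemize}
\end{proposition}

The proof of part (b) follows the route used for moment tensors by Chen and
Sanz-Alonso (2026). We include it for completeness and claim no novelty for
the method.

\section{Sharpness of the Bounds} \label{sect-4}

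\subsection{Leading Term in the Null Model}

By the \textsl{null model} we mean the following setting. We have $p=0$ and
$\lambda=0$; the variables $U$, $X$ and $Y$ are independent; the first
coordinate of $X$ is $1$ and $EXX^T=I$; and $Y$ is Bernoulli or Poisson,
according to the working family, with canonical parameter $\alpha$. Put
$b_2=b''(\alpha)$ and $b_3=b'''(\alpha)$, and define
$$
\psi(x)=E(x^TX)^3,\qquad \gamma=E\psi(X)=|EX^{\otimes3}|^2 .
$$
If $X=(1,Z^T)^T$ and $Z'$ is an independent copy of $Z$, then
\begin{equation} \label{d1}
\gamma=3d-2+E(Z^TZ')^3 .
\end{equation}
The last term, which is nonnegative, is the multivariate skewness of Mardia
(1970). Let
$$
\nu(u)=nEK\{(U-u)/h\},\qquad \Omega=nE\{\nu(U)^{-2}\}.
$$
Then $\Omega\asymp n/N^2$, and $\Omega=1/n$ in the parametric case. Finally,
let $\ErrFZ=\sum_i(Y_i-\hat m_i)^2/(1-H_i)^2$. This is the criterion in
Propositions 2 and 7 of Fan and Zhang (2005) for the quadratic loss.

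\begin{proposition} \label{prop4}
In the null model, assume conditions {\rm (A)--(C)}, let $\tau$ be a cubic
index, and let $N\ge n^\eta$. The event $\cG$ of Proposition $\ref{prop2}$ can
be chosen so that
\begin{equation} \label{d2}
\Big\|\hat\theta_i^{-i}-\tilde\theta_i^{-i}
+\frac{b_3\{Y_i-b'(\alpha)\}^2\psi(X_i)}{2b_2^3\,\nu(U_i)^2}\Big\|_{1,\cG}
\le C(d/N)^{1/4}\,\tau/N^2 .
\end{equation}
For the deviance loss,
\begin{equation} \label{d3}
\big\|\ErrCV-\ErrA-b_3^2b_2^{-3}\gamma\,\Omega\big\|_{1,\cG}
\le C(d/N)^{1/4}\,n\tau/N^2 ,
\end{equation}
and for the quadratic loss,
\begin{equation} \label{d4}
\big\|\ErrFZ-\ErrCV-b_3^2b_2^{-2}(E|X|^4-\gamma)\,\Omega\big\|_{1,\cG}
\le C(d/N)^{1/4}\,nd^2/N^2 .
\end{equation}
\end{proposition}

The leading term of (\ref{d3}) is the squared skewness of the response,
$b_3^2/b_2^3$, times $\gamma\Omega$. In (\ref{d4}) we have $E|X|^4\ge d^2$ and
$\gamma\le Cd^{3/2}$. If $b_3\ne0$, $d$ is large and $d/N$ is small, the error
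of $\ErrFZ$ therefore has exact order $nd^2/N^2$. This exceeds the bound for
$\ErrA$ by the factor $d^2/\tau\ge d^{1/2}$. In particular,
$(\ErrFZ-\ErrCV)/n$ does not tend to zero when $d/N$ is a small positive
constant.

\subsection{Logistic Regression with Interactions}

Let $\xi_1,\xi_2,\ldots$ and $\xi_1',\xi_2',\ldots$ be independent symmetric
random signs. For $d_0\ge1$ with $d_1=d_0(d_0-1)/2\le d-1$, consider the
design
\begin{equation} \label{d5}
X=\big(1,\ (\xi_a\xi_{a'})_{a<a'\le d_0},\
\xi_1',\ldots,\xi'_{d-1-d_1}\big)^T .
\end{equation}
It contains all two-factor interactions of $d_0$ binary factors. Its
coordinates are orthonormal and bounded, and its linear forms are uniformly
sub-exponential.

\begin{proposition} \label{prop5}
In the null model, assume conditions {\rm (A)--(C)}, $N\ge n^\eta$ and
$b_3\ne0$. Consider either of the following cases.
\begin{itemize}
\item[$(a)$] $X$ is as in Proposition $\ref{prop3}(b)$ or $(c)$, and $\tau=d$.
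\item[$(b)$] The family is Bernoulli, $X$ is given by $(\ref{d5})$, and
$\tau=\max(d,d_1^{3/2})$. Conditions {\rm (B2)} and {\rm (B3)} then hold with
constants free of $d$ and $d_0$.
\end{itemize}
Then $\tau$ is a cubic index and $\gamma\ge\tau$. There is a constant $c_*>0$
such that, whenever $d\le c_*N$,
$$
\|\hat\theta_i^{-i}-\tilde\theta_i^{-i}\|_{1,\cG}\ge c\,\tau/N^2,
$$
and, for the deviance loss, $\ErrCV-\ErrA\ge c\,n\tau/N^2$ with probability
at least $0.9$.
\end{proposition}

As $d_0$ varies, $\tau$ takes every order of magnitude between $d$ and
$d^{3/2}$. Thus (\ref{c4}) and the first bound in (\ref{c7}) cannot be
improved for any value of $\tau$. For example, take the parametric null model
with the deviance loss and $d\le c_*n$. For every sub-Gaussian design,
$\ErrCV-\ErrA\to0$ in probability if and only if $d=o(n)$. For the pure
interaction design, where $d_1=d-1$, this happens if and only if
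$d=o(n^{2/3})$. The corrected criterion satisfies
$\ErrCV-\ErrB=O_P(d^2/n^2)$ in both cases.

\begin{center}\bf\Large References\end{center}
\begin{description}
\item Bach, F. (2010), ``Self-Concordant Analysis for Logistic Regression,''
\textsl{Electron. J. Statist.}, 4, 384--414.
\item Bellec, P. C. (2025), ``Simultaneous Analysis of Approximate
Leave-One-Out Cross-Validation and Mean-Field Inference I,'' arXiv:2501.02624.
\item Bellec, P. C. (2026), ``Simultaneous Analysis of Approximate
Leave-One-Out Cross-Validation and Mean-Field Inference II: General Convex
Penalties,'' arXiv:2611.21877.
\item Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. (2020), ``Sharper
Bounds for Uniformly Stable Algorithms,'' \textsl{Conference on Learning
Theory}; arXiv:1910.07833.
\item Brascamp, H. J., and Lieb, E. H. (1976), ``On Extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler Theorems,'' \textsl{J. Funct. Anal.},
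22, 366--389.
\item Burkholder, D. L. (1988), ``Sharp Inequalities for Martingales and
Stochastic Integrals,'' \textsl{Ast\'erisque}, 157--158, 75--94.
\item Chen, J., and Sanz-Alonso, D. (2026), ``Sharp Frobenius-Norm
Concentration for Sample Moment Tensors,'' arXiv:2608.11084.
\item Efron, B. (2004), ``The Estimation of Prediction Error: Covariance
Penalties and Cross-Validation,'' \textsl{J. Amer. Statist. Assoc.}, 99,
619--642.
\item El Karoui, N. (2018), ``On the Impact of Predictor Geometry on the
Performance on High-Dimensional Ridge-Regularized Generalized Robust
Regression Estimators,'' \textsl{Probab. Theory Related Fields}, 170, 95--175.
\item Fan, J., and Chen, J. (1999), ``One-Step Local Quasi-Likelihood
Estimation,'' \textsl{J. R. Statist. Soc.}, Ser. B, 61, 927--943.
\item Fan, J., and Zhang, C. (2005), ``Assessing Prediction Error of
Nonparametric Regression and Classification under Bregman Divergence,''
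arXiv:math/0506028.
\item Giordano, R., Jordan, M. I., and Broderick, T. (2019), ``A Higher-Order
Swiss Army Infinitesimal Jackknife,'' arXiv:1907.12116.
\item Hua, D., Song, A., and Tudose, S. (2026), ``On Talagrand's Convexity
Conjecture,'' arXiv:2605.10908.
\item Koltchinskii, V., and Mendelson, S. (2015), ``Bounding the Smallest
Singular Value of a Random Matrix without Concentration,'' \textsl{Int. Math.
Res. Not.}, 2015, 12991--13008.
\item Lin, H., Liu, S., Maleki, A., Mirrokni, V., Shang, C., Woodruff, D. P.,
Yang, H., and Zhang, W. (2026), ``On the Accuracy of Approximate Leave-One-Out
with Blockwise Nonsmooth Regularization in High-Dimensions,''
arXiv:2610.27502.
\item Mardia, K. V. (1970), ``Measures of Multivariate Skewness and Kurtosis
with Applications,'' \textsl{Biometrika}, 57, 519--530.
\item O'Donnell, R. (2014), \textsl{Analysis of Boolean Functions}, Cambridge
University Press.
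\item Pregibon, D. (1981), ``Logistic Regression Diagnostics,'' \textsl{Ann.
Statist.}, 9, 705--724.
\item Rahnama Rad, K., and Maleki, A. (2020), ``A Scalable Estimate of the
Out-of-Sample Prediction Error via Approximate Leave-One-Out
Cross-Validation,'' \textsl{J. R. Statist. Soc.}, Ser. B, 82, 965--996.
\item Rubinstein, I., and Hopkins, S. B. (2025), ``On the Accuracy of Newton
Step and Influence Function Data Attributions,'' arXiv:2512.12572.
\item van Handel, R. (2025), ``On the Subgaussian Comparison Theorem,''
arXiv:2512.18588.
\item Vershynin, R. (2018), \textsl{High-Dimensional Probability}, Cambridge
University Press.
\item Wilson, A., Kasy, M., and Mackey, L. (2020), ``Approximate
Cross-Validation: Guarantees for Model Assessment and Selection,''
\textsl{International Conference on Artificial Intelligence and Statistics}.
\item Xiang, D., and Wahba, G. (1996), ``A Generalized Approximate Cross
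Validation for Smoothing Splines with Non-Gaussian Data,'' \textsl{Statistica
Sinica}, 6, 675--692.
\item Zhang, C. (2008), ``Prediction Error Estimation under Bregman Divergence
for Non-Parametric Regression and Classification,'' \textsl{Scand. J.
Statist.}, 35, 496--523.
\end{description}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}\bf\Large Appendix: Conditions and Proofs\end{center}

The moment bounds in (B2), (B3) and (D) are conditional on $U=u$, and are
required for every $u$ and every integer $k\ge1$.

\medskip\noindent{\bf Condition (A)}:
\begin{itemize}
\item[(A1)] $b$ is four times continuously differentiable on ${\mathbb R}$,
$b''>0$, and $\max(|b'''|,|b''''|)\le\kappa_0b''$.
\item[(A2)] $0\le K\le K(0)=1$; $K$ is continuous at $0$ and vanishes outside
$[-1,1]$.
\end{itemize}
\noindent{\bf Condition (B)}:
\begin{itemize}
\item[(B1)] $U$ has a density on $[0,1]$ with values in
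$[\kappa_0^{-1},\kappa_0]$.
\item[(B2)] $\|v^TX\|_2\ge\kappa_0^{-1}$ and $\|v^TX\|_k\le\kappa_k$ for all
unit vectors $v$.
\item[(B3)] $E(Y|U,X)=b'(\theta(U,X))$ for some function $\theta$. The
variables $Y$, $\theta(U,X)$ and $b'(v^TX)$, for $|v|\le k$, have $L^k$ norms
at most $\kappa_k$.
\end{itemize}
\noindent{\bf Condition (C)}: $N\ge2$, and one of the following holds.
\begin{itemize}
\item[(C1)] $\lambda=0$ and $d\le c_0N$, where $c_0\in(0,1]$ is the constant
chosen in Lemma \ref{lem1}.
\item[(C2)] $\lambda>0$ is fixed and $d\le C_0N$, where $C_0$ is any fixed
constant.
\end{itemize}
\noindent{\bf Condition (D)}: $q(Y)$ is finite, $q$ is twice continuously
differentiable on $b'({\mathbb R})$, and the variable
$\sup_{|s|\le1}|\chi(v^TX+s)|$ has $L^k$ norm at most $\kappa_k$ for
$|v|\le k$.

\medskip
The Gaussian, Bernoulli and Poisson families satisfy (A1). For the first two,
the bound on $b'(v^TX)$ follows from (B2); for the third, it holds if $X$ is
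sub-Gaussian. Condition (D) follows from (A) and (B) for the deviance and the
quadratic loss, by (\ref{A7}) below. For the exponential loss,
$\chi(\theta)=\cosh(\theta/2)$, and (D) holds if $X$ is sub-Gaussian.

\medskip\noindent{\bf Notations}: We may assume that $N$ exceeds any given
constant, since otherwise $\cG$ can be taken empty. Put
$$
\eps=d^{1/2}/N,\qquad\mbox{so that}\qquad d^{1/2}\eps=N\eps^2=d/N\le C .
$$
An event is \textsl{negligible} if its probability is at most $C_kN^{-k}$ for
all $k$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if there is a negligible
event outside which $\xi$ has $L^k$ norm at most $C_ka$ for all $k$. Such
bounds are always uniform in the indices involved. They can be multiplied, by
H\"older's inequality, and summed over polynomially many terms, by Minkowski's
inequality. If $\xi\prec N^{-c}$, then $\{|\xi|>1\}$ is negligible. The
Cauchy--Schwarz inequality lets us remove the exceptional event:
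\begin{equation} \label{A1}
\xi\prec a,\quad a\ge N^{-10},\quad \|\xi\|_k\le C_kN^{10}\mbox{ for all }k
\quad\Longrightarrow\quad \|\xi\|_k\le C_k'a \mbox{ for all }k.
\end{equation}
For martingale differences $\xi_j$ in a Euclidean space and $k\ge2$, the
inequalities of Burkholder (1988) and Minkowski give
\begin{equation} \label{A2}
\Big\|\sum_j\xi_j\Big\|_k\le(k-1)\Big(\sum_j\|\xi_j\|_k^2\Big)^{1/2}.
\end{equation}

Fix $i$, put $u=U_i$, and let $J=\{j\ne i:|U_j-u|\le h_*\}$. Given $U_i$, the
size $|J|$ is binomial with mean of order $N$. Hence $cN\le|J|\le CN$ outside
a negligible event. We condition on $U_i$ and on such a set $J$. The
observations in $J$ are then independent and identically distributed, and are
independent of the $i$th. No other observation enters (\ref{b1}), so from now
on all indices of observations lie in $J\cup\{i\}$.

For $v=(v_0^T,\ldots,v_p^T)^T$ we have $v^Tz_j=v(t_j)^TX_j$, where
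$v(t)=\sum_sv_st^s$ and $|t_j|\le1$. Thus (B2) and (\ref{b4}) yield, for any
random vector $v$ and tensor $T$ that are independent of $z_j$,
\begin{equation} \label{A3}
\|z_j\|_k\le C_kd^{1/2},\qquad \|v^Tz_j\|_k\le C_k\|v\|_k,\qquad
\|\langle T,z_j^{\otimes3}\rangle\|_k\le C_k\tau^{1/2}\|T\|_k .
\end{equation}
Likewise, $b'(v^Tz_j)$ has bounded moments if $v$ is bounded and independent
of $z_j$. For a set $A$ of indices, $\cL_A$ denotes (\ref{b1}) with the
observations in $A$ deleted.

We need three lemmas. The first provides existence and curvature.

\begin{lemma} \label{lem1}
There is $c_0>0$ such that the following holds under {\rm (A)--(C)}. For every
sufficiently large constant $R$ there is $c>0$ such that, for $|A|\le4$, the
event
$$
\cE_A=\{\cL_A\mbox{ has a minimizer of norm less than }R,\mbox{ and }
\nabla^2\cL_A(\beta)\ge cNI\mbox{ for all }|\beta|\le R\}
$$
has a negligible complement.
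\end{lemma}
\textsl{Proof}: Consider at most $CN$ independent centered vectors
$\xi_j\in{\mathbb R}^{(p+1)d}$, with $\|v^T\xi_j\|_k\le C_k$ for all unit $v$.
The mean of $\sum|\xi_j|^2$ is at most $C'Nd$, and by (\ref{A2}) the deviation
from the mean is $O_\prec(N^{1/2}d)$. The sum
$\sum_l\xi_l^T\sum_{j<l}\xi_j$ is a martingale whose increments have $L^k$
norms $O\{(Nd)^{1/2}\}$, so it is $O_\prec(Nd^{1/2})$. Hence, outside a
negligible event,
\begin{equation} \label{A4}
\Big|\sum_j\xi_j\Big|^2\le C'Nd+N^{7/4}.
\end{equation}

Under (C2), the vector $\nabla\cL_A(0)$ has a mean of norm $O(N)$. By
(\ref{A4}), its own norm is at most $CN$ outside a negligible event. Since
$\nabla^2\cL_A\ge\lambda NI$, the lemma follows.

Now assume (C1). Choose $t_0\in(0,1/2]$ with $K\ge1/2$ on $[-t_0,t_0]$. For
$j\in J$, the density of $t_j$ is bounded below on $[0,t_0]$ or on $[-t_0,0]$,
and the integral of $|v(t)|^2$ over that interval is at least $c|v|^2$. By
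(B2), $E\{(v^Tz_j)^2\ID(K_j\ge1/2)\}\ge c|v|^2$. Write
$\theta_j=\theta(U_j,X_j)$. The Paley--Zygmund and Markov inequalities give
constants $c_1>0$ and $L$ such that, for all unit vectors $v$ and $v'$, the
event
\begin{equation} \label{A5}
K_j\ge1/2,\qquad |v^Tz_j|\ge c_1,\qquad |v'^Tz_j|\le L,\qquad |\theta_j|\le L
\end{equation}
has probability at least $c_1$. These events form a class of VC dimension
$O(d)$. The largest deviation of their counts from their means therefore has
expectation $O\{(Nd)^{1/2}\}$ (Vershynin 2018, Section 8.3). Take $c_0$ small
and apply the bounded differences inequality. Outside a negligible event,
(\ref{A5}) then holds for at least $c_2N$ indices $j\in J\setminus A$,
simultaneously for all $v$ and $v'$. Taking $v'$ parallel to $\beta$, we get
$$
\nabla^2\cL_A(\beta)\ge\tfrac12c_1^2c_2N\min_{|s|\le RL}b''(s)\,I
\qquad(|\beta|\le R).
$$

To locate the minimizer, put
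$D(s,\theta)=b(s)-b(\theta)-b'(\theta)(s-\theta)\ge0$. With sums over
$j\notin A$,
$$
\cL_A(\beta)-\cL_A(0)=\sum K_jD(z_j^T\beta,\theta_j)-\sum K_jD(0,\theta_j)
-\beta^T\sum K_j\{Y_j-b'(\theta_j)\}z_j .
$$
For $|\theta|\le L$, convexity gives
$D(s,\theta)\ge(|s|-L-1)\min_{|t|\le L+1}b''(t)$. By (\ref{A5}) with $v$
parallel to $\beta$, the first sum is at least $2c_3N|\beta|-CN$. The terms of
the second sum are at most $|\theta_j||b'(\theta_j)-b'(0)|$ and have bounded
moments, so by (\ref{A2}) that sum is at most $CN$ outside a negligible event.
By (\ref{A4}), the last term is at most $c_3N|\beta|$ in absolute value if
$C'c_0\le c_3^2/2$. Hence $\cL_A(\beta)>\cL_A(0)$ for $|\beta|\ge R$, once $R$
is large enough. \hfill$\Box$

\medskip
On $\cE_A$, let $\beta^A$ be the unique minimizer of $\cL_A$, and let
$M^A=\{\nabla^2\cL_A(\beta^A)\}^{-1}$. Off $\cE_A$, set both equal to zero.
They do not depend on the observations in $A$, and they always satisfy
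$|\beta^A|\le R$ and $\|M^A\|_{\rm op}\le C/N$.

Let $|A|\le3$, $l\notin A$ and $B=A\cup\{l\}$. We work on $\cE_A\cap\cE_B$.
For $j\notin B$, define
$$
r=K_l\{Y_l-b'(z_l^T\beta^A)\},\qquad \delta_j=z_j^T(\beta^A-\beta^B),\qquad
g_j=z_j^TM^Bz_l,
$$
$$
w_j=K_jb''(z_j^T\beta^B),\qquad \tilde w_j=K_jb''(z_j^T\beta^A),\qquad
\bar w_j=K_j\int_0^1b''(z_j^T\beta^B+s\delta_j)\,ds .
$$
Let $S=\sum_{j\notin B}w_jz_jz_j^T+\lambda NI=(M^B)^{-1}$, and define
$\tilde S$ and $\bar S$ in the same way from $\tilde w_j$ and $\bar w_j$. All
three matrices are at least $cNI$. Write $|v|_S=(v^TSv)^{1/2}$, and put
$$
e=(\bar S^{-1}-S^{-1})z_l,\quad \tilde e=(\tilde S^{-1}-S^{-1})z_l,\quad
\omega=K_lb''(z_l^T\beta^A),\quad
\rho=(1+\omega z_l^T\tilde S^{-1}z_l)^{-1}.
$$
The score equations are $\nabla\cL_B(\beta^A)=rz_l$ and
$\nabla\cL_B(\beta^B)=0$. Therefore
\begin{equation} \label{A6}
\beta^A-\beta^B=r\bar S^{-1}z_l,\qquad \delta_j=r(g_j+z_j^Te).
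\end{equation}
Integrating (A1) gives
\begin{equation} \label{A7}
|b''(s)-b''(t)|\le\kappa_0|b'(s)-b'(t)|,\qquad\mbox{and so}\qquad
b''\le C(1+|b'|).
\end{equation}
By (\ref{A6}), $z_l^T(\beta^A-\beta^B)$ is a nonnegative multiple of $r$. Thus
$b'(z_l^T\beta^A)$ lies between $b'(z_l^T\beta^B)$ and $Y_l$, and
\begin{equation} \label{A8}
|b'(z_l^T\beta^A)|\le|Y_l|+|b'(z_l^T\beta^B)| .
\end{equation}
The right side has bounded moments. Hence $r\prec1$, and every fitted mean
obtained after at most three deletions is $O_\prec(1)$. Since $b'$ is
monotone, (\ref{A7}) and (A1) show that $b''$, $b'''$ and $b''''$ are
$O_\prec(1)$, uniformly between any two such fitted values of the canonical
parameter.

\begin{lemma} \label{lem2}
Let $|A|\le2$, $l\notin A$, $B=A\cup\{l\}$ and $j\notin B$. Then
\begin{gather}
|e|_S+|\tilde e|_S\prec N^{1/2}\eps^2,\qquad |e|+|\tilde e|\prec\eps^2,\qquad
|g_j|+|\delta_j|+|z_j^Te|+|z_j^T\tilde e|\prec\eps, \label{A9}\\
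M^Az_l=\rho\,\tilde S^{-1}z_l=\rho\,(M^Bz_l+\tilde e). \label{A10}
\end{gather}
If $|A|\le1$, then also
\begin{equation} \label{A11}
|(M^A-M^B)z_j|\prec\eps^2 .
\end{equation}
\end{lemma}
\textsl{Proof}: Let $(w_j^*,S^*)$ stand for $(\bar w_j,\bar S)$ or
$(\tilde w_j,\tilde S)$. For any numbers $a_j$, the Cauchy--Schwarz inequality
gives $|(S^*)^{-1}\sum w_j^*a_jz_j|_{S^*}^2\le\sum w_j^*a_j^2$. Combine this
with $(S^*)^{-1}-S^{-1}=(S^*)^{-1}(S-S^*)S^{-1}$. If
$|w_j^*-w_j|\le C|\delta_j|w_j^*$ for all $j$, then for every $v$,
\begin{equation} \label{A12}
|\{(S^*)^{-1}-S^{-1}\}v|_{S^*}^2
\le C^2\sum_{j\notin B}w_j^*\delta_j^2(z_j^TM^Bv)^2 .
\end{equation}
By (\ref{A7}), $|\bar w_j-w_j|\le\kappa_0|\delta_j|\bar w_j$, however large
$\delta_j$ is. So (\ref{A12}) holds for $\bar S$.

From (\ref{A3}) we have $g_j\prec\eps$. Hence
$g_*=\max|g_j|\le(\sum g_j^4)^{1/4}\prec N^{1/4}\eps$. By (\ref{A6}),
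$\sum\bar w_j\delta_j^2\le r^2z_l^T\bar S^{-1}z_l\prec1$. A first use of
(\ref{A12}), with $v=z_l$, gives $|e|_{\bar S}\prec N^{1/4}\eps$. A second
use, with $\delta_j=r(g_j+z_j^Te)$, gives
$$
|e|_{\bar S}\le C|r|\Big\{\Big(\sum\bar w_jg_j^4\Big)^{1/2}
+g_*|e|_{\bar S}\Big\}\prec N^{1/2}\eps^2 .
$$
It follows that $|e|\prec\eps^2$, that $z_j^Te\prec d^{1/2}\eps^2\le C\eps$,
and that $\delta_j\prec\eps$. In particular, $\max|\delta_j|\le1$ outside a
negligible event. Since $|(\ln b'')'|\le\kappa_0$, the weights $w_j$,
$\bar w_j$ and $\tilde w_j$ then agree within the factor $\exp(\kappa_0)$, the
three associated norms are equivalent, and
$|\tilde w_j-w_j|\le C|\delta_j|\tilde w_j$. So (\ref{A12}) holds for
$\tilde S$ as well, and taking $v=z_l$ completes the proof of (\ref{A9}).

Since $(M^A)^{-1}=\tilde S+\omega z_lz_l^T$, the Sherman--Morrison formula
gives (\ref{A10}) and
\begin{equation} \label{A13}
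(M^A-M^B)z_j=(\tilde S^{-1}-S^{-1})z_j-\omega(z_j^TM^Az_l)\tilde S^{-1}z_l .
\end{equation}
By (\ref{A9}) and (\ref{A10}), $z_j^TM^Az_l\prec\eps$ whenever $|A|\le2$ and
$j,l\notin A$ are distinct. The last term of (\ref{A13}) is therefore
$O_\prec(\eps^2)$. If $|A|\le1$, the same off-diagonal bound is available for
$M^B$. Apply (\ref{A12}) with $v=z_j$. Each off-diagonal summand is
$O_\prec(\eps^4)$, and the single diagonal summand is
$O_\prec(\eps^2d^2/N^2)=O_\prec(N\eps^4)$. As $\tilde S\ge cNI$, the first
term on the right of (\ref{A13}) is also $O_\prec(\eps^2)$. \hfill$\Box$

\medskip
The third lemma is a moment version of Theorem 4 of Bousquet, Klochkov and
Zhivotovskiy (2020), and we use their dyadic argument.

\begin{lemma} \label{lem3}
Let $f_1,\ldots,f_m$ be functions of independent variables
$\zeta_0,\ldots,\zeta_m$, and let $E_j$ denote integration over $\zeta_j$.
Suppose that $k\ge2$, $\|f_j\|_k\le a_1$, and $\|f_j-E_lf_j\|_k\le a_2$ for
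all distinct $j,l\ge1$. Then
$$
\Big\|\sum_{j=1}^m(f_j-E_jf_j)\Big\|_k\le C_k\{m^{1/2}a_1+ma_2\ln(2m)\}.
$$
For $k=2$, the logarithm can be omitted.
\end{lemma}
\textsl{Proof}: Put $\phi_j=f_j-E_jf_j$, so that $\|\phi_j\|_k\le2a_1$ and
$\|\phi_j-E_l\phi_j\|_k\le2a_2$. The $E_j$ are commuting orthogonal
projections in $L^2$. For $j\ne l$, therefore,
$E\phi_j\phi_l=E(\phi_j-E_l\phi_j)(\phi_l-E_j\phi_l)\le4a_2^2$. This settles
the case $k=2$.

In general, add zero functions so that $m=2^s$. For $0\le t\le s$, partition
the indices into consecutive blocks of size $2^t$. Let $\phi_j^t$ be $\phi_j$
integrated over all variables in its block other than $\zeta_j$; thus
$\phi_j^0=\phi_j$. Given $\zeta_0$, the $\phi_j^s$ are independent and
centered, so their sum has norm at most $C_km^{1/2}a_1$. Integrating out one
variable at a time and using (\ref{A2}), we get
$\|\phi_j^t-\phi_j^{t+1}\|_k\le C_k2^{t/2}a_2$. Within a block of size $2^t$,
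these differences are independent and centered given the variables outside the
block. Their sum over the block thus has norm at most $C_k2^ta_2$. It remains
to add over the $m2^{-t}$ blocks and the $s$ levels. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop1}}

\textsl{Step 1: Reduction to a cubic sum.} Take $A=\emptyset$ and $l=i$. Then
$r=Y_i-\hat m_i$, and (\ref{A10}) gives $H_i=1-\rho<1$ and
$\tilde S^{-1}z_i=\hat S^{-1}z_i/(1-H_i)$. By (\ref{A6}),
$$
\hat\beta^{-i}-\tilde\beta^{-i}=r(\tilde S^{-1}-\bar S^{-1})z_i
=r(\tilde e-e),
$$
which proves (\ref{c3}). Put $\Delta_i=\hat\theta_i^{-i}-\tilde\theta_i^{-i}$,
$\tilde g_j=g_j+z_j^T\tilde e=z_j^T\tilde S^{-1}z_i$, and
$\tilde a_j=K_jb'''(z_j^T\hat\beta)$. Taylor's formula gives
$\bar w_j-\tilde w_j=-\tilde a_j\delta_j/2+O_\prec(\eps^2)$. Hence
\begin{align*}
\Delta_i&=rz_i^T\tilde S^{-1}(\bar S-\tilde S)\bar S^{-1}z_i
=\sum_{j\in J}(\bar w_j-\tilde w_j)\delta_j\tilde g_j\\
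&=-\frac{r^2}2\sum_{j\in J}\tilde a_j(g_j+z_j^Te)^2\tilde g_j
+O_\prec(N\eps^4).
\end{align*}
Outside a negligible event, $|\tilde a_j|\le Cw_j$. For any variables
$\xi_j\prec\eps^2$, it follows that
$$
\sum|\tilde a_j\xi_jz_j^Te|\le C\Big(\sum w_j\xi_j^2\Big)^{1/2}|e|_S
\prec N\eps^4,
$$
and the same holds for $\tilde e$. So the factors $g_j$, $g_j+z_j^Te$ and
$\tilde g_j$ can be exchanged in the cubic sum at a cost of
$O_\prec(N\eps^4)$, and $N\eps^4=d^2/N^3$. Choosing $\tilde g_j$ three times
proves (\ref{c6}).

For $B=\{i\}$ or $B=\{i,l\}$, let $\cF_B$ be the intersection of the events
$\cE_{A'}$ with $A'\supseteq B$ and $|A'|\le4$. For $j\notin B$, put
$$
a_j^B=K_jb'''(z_j^T\beta^B)\ID(\cF_B),\qquad f_j^B=a_j^B(z_i^TM^Bz_j)^3 .
$$
We abbreviate these superscripts as $i$ and $il$. The coefficient $a_j^B$ does
not depend on the observations in $B$. By (\ref{A8}) and (\ref{A3}),
$\|a_j^B\|_k\le C_k$ and $\|f_j^B\|_k\le C_k\eps^3$, with no exceptional
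event. Choosing $g_j$ three times above, and using
$\tilde a_j-a_j^i\prec\eps$, we obtain
\begin{equation} \label{A14}
\Delta_i=-r^2F/2+O_\prec(d^2/N^3),\qquad F=\sum_{j\in J}f_j^i .
\end{equation}

\textsl{Step 2: Averaging over one observation.} Let $j,l\in J$ be distinct,
and apply Lemma \ref{lem2} with $A=\{i\}$. It gives
$a_j^i-a_j^{il}\prec\eps$. The vector $(M^i-M^{il})z_j$ is independent of
$z_i$, so (\ref{A11}), (\ref{A1}) and (\ref{A3}) give
$z_i^T(M^i-M^{il})z_j\prec\eps^2$. Using (\ref{A1}) again,
$\|f_j^i-f_j^{il}\|_k\le C_k\eps^4$. Let $E_l$ denote integration over the
$l$th observation. As $f_j^{il}$ does not depend on that observation,
$$
\|f_j^i-E_lf_j^i\|_k\le2\|f_j^i-f_j^{il}\|_k\le C_k\eps^4 .
$$
Lemma \ref{lem3}, with the $i$th observation as $\zeta_0$, now yields
\begin{align}
\Big\|F-\sum_jE_jf_j^i\Big\|_2&\le C(N^{1/2}\eps^3+N\eps^4)
\le C(d/N)^{1/2}\,d/N^2, \label{A15}\\
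\Big\|F-\sum_jE_jf_j^i\Big\|_k&\le C_k\{d/N^2+d^2(\ln N)/N^3\}. \label{A16}
\end{align}

\textsl{Step 3: The averages.} Apply (\ref{A10}) with $A=\{i\}$ and $l=j$. Let
$\rho_j\in[0,1]$ be the corresponding value of $\rho$, set equal to zero off
$\cF_{\{i\}}$. The vector $M^iz_j-\rho_jM^{ij}z_j$ is $O_\prec(\eps^2)$ and is
independent of $z_i$. As in Step 2, it follows that
$\|f_j^i-a_j^i\rho_j^3(z_i^TM^{ij}z_j)^3\|_k\le C_k\eps^4$. Since $M^{ij}z_i$
does not depend on the $j$th observation,
\begin{equation} \label{A17}
\big\|E_jf_j^i-\langle(M^{ij})^{\otimes3}T_j,z_i^{\otimes3}\rangle\big\|_k
\le C_k\eps^4,\qquad T_j=E_j(a_j^i\rho_j^3z_j^{\otimes3}).
\end{equation}
For any square integrable $\xi$, the Cauchy--Schwarz inequality and (\ref{A3})
give
\begin{equation} \label{A18}
|E_j(\xi z_j^{\otimes3})|
=\sup_{|T|=1}E_j\{\xi\langle T,z_j^{\otimes3}\rangle\}
\le C\tau^{1/2}(E_j\xi^2)^{1/2}.
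\end{equation}
So $(M^{ij})^{\otimes3}T_j$ has $L^k$ norm at most $C_k\tau^{1/2}/N^3$. This
tensor is independent of $z_i$. Using the cubic index a second time, now for
$z_i$, we obtain $\|E_jf_j^i\|_k\le C_k(\tau/N^3+\eps^4)\le C_k\tau/N^3$.
Together with (\ref{A15}) and (\ref{A16}), this gives
\begin{equation} \label{A19}
\|F\|_2\le C\tau/N^2,\qquad \|F\|_k\le C_k\{\tau/N^2+d^2(\ln N)/N^3\}.
\end{equation}
Since $r\prec1$, the bounds (\ref{c4}) and (\ref{c5}) follow from (\ref{A14})
and the Cauchy--Schwarz inequality. We take $\cG$ to be the complement of the
union of the negligible events used above. All bounds are uniform in $U_i$ and
$J$, so the conditioning can be removed. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop2}}

Since $N\ge n^\eta$, a union of polynomially many (in $n$) negligible events
has probability at most $C_kn^{-k}$. By (\ref{c5}), (\ref{c6}) and
$\tau\le d^{3/2}$, both approximation errors are $O_\prec(N^{-1/2})$. We may
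therefore assume that they are at most $1$ for every $i$.

Let $\Lambda_i$ be the supremum of $|\chi(\theta)\{Y_i-b'(\theta)\}|$ over
$|\theta-z_i^T\beta^i|\le1$. On this interval,
$|b'(\theta)|\le C\{1+|b'(z_i^T\beta^i)|\}$ by (A1) and (\ref{A7}). Since
$\beta^i$ is bounded and independent of $z_i$, conditions (B3) and (D) give
$\Lambda_i\prec1$. By (\ref{b3}),
$$
|\ErrCV-\ErrA|\le\sum_{i=1}^n\Lambda_i|\Delta_i|,\qquad
|\ErrCV-\ErrB|\le\sum_{i=1}^n\Lambda_i
|\hat\theta_i^{-i}-\overline\theta{}_i^{-i}| .
$$
Now (\ref{c7}) follows from (\ref{A14}), the first part of (\ref{A19}), and
(\ref{c6}). By (\ref{c5}) and (\ref{c6}), the $L^k$ norms on $\cG$ obey the
same bounds up to a factor $C_k\ln n$. Markov's inequality with large $k$, and
a union bound over the grid, give the last assertion. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop3}}

Let $X'$ be an independent copy of $X$, let $s\le3$ and $k\ge2$, and let
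$\|\phi(X)\|_{k/(k-1)}\le1$. By H\"older's inequality and (B2),
$$
|E\{\phi(X)X^{\otimes s}\}|^2=E\{\phi(X)\phi(X')(X^TX')^s\}
\le\|X^TX'\|_{sk}^s\le C_kd^{s/2}.
$$
Duality gives, for tensors $T$ of order $s$,
\begin{equation} \label{A20}
\|\langle T,X^{\otimes s}\rangle\|_k\le C_kd^{s/4}|T| .
\end{equation}
The case $s=3$ is part (a). For the other parts we may take $T$ symmetric. We
also note that Minkowski's inequality and (B2) give
\begin{equation} \label{A21}
\|T(X,\cdot,\cdot)\|_k\le C_k|T| .
\end{equation}

For part (b), let $G$ be a standard Gaussian vector. We use two known results.
\begin{itemize}
\item[(i)] If $X$ is centered and $P(|v^TX|>x)\le2\exp(-x^2/2)$ for all unit
$v$ and all $x\ge0$, then $Ef(X)\le Ef(CG)$ for every convex $f$, where $C$ is
universal (van Handel 2025, Theorem 1.1).
\item[(ii)] If $X$ is centered and finitely supported, and $Ef(X)\le Ef(G/2)$
for every convex $f$, then there is a coupling in which $E(G|X)=X$ and the law
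of $G$ given $X$ has a log-concave density with respect to the standard
Gaussian measure (Hua, Song and Tudose 2026, Proposition 3.3).
\end{itemize}
Multiplying $X$ by an independent random sign centers it, and leaves
$|\langle T,X^{\otimes3}\rangle|$ unchanged. After rescaling by a constant,
(i) gives the convex domination required in (ii). Conditional expectations of
$X$ on increasing finite $\sigma$-fields inherit this domination and the upper
moment bounds, and can be chosen to converge to $X$ almost surely. By Fatou's
lemma, we may thus assume that (ii) applies.

Given $X$, the vector $\xi=G-X$ is centered and satisfies
${\rm var}\,f(\xi)\le E|\nabla f(\xi)|^2$ (Brascamp and Lieb 1976). Hence
$\Sigma=E(\xi\xi^T|X)\le I$, and ${\rm var}(\xi^TW\xi|X)\le4|W|^2$ for
symmetric $W$. By the Cauchy--Schwarz inequality, each slice
$E(\xi_a\xi\xi^T|X)$ has norm at most $2$, so that
$|E(\xi^{\otimes3}|X)|\le2d^{1/2}$. Expanding $(X+\xi)^{\otimes3}$, we find
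$$
\langle T,X^{\otimes3}\rangle=E(\langle T,G^{\otimes3}\rangle|X)
-3\langle T(X,\cdot,\cdot),\Sigma\rangle
-\langle T,E(\xi^{\otimes3}|X)\rangle .
$$
The last two terms have $L^k$ norms at most $C_kd^{1/2}|T|$, by (\ref{A21})
and $|\Sigma|\le d^{1/2}$. For the first,
$$
E\langle T,G^{\otimes3}\rangle^2
=6|T|^2+9\sum_a\Big(\sum_{a'}T_{aa'a'}\Big)^2\le15d|T|^2 .
$$
A polynomial $f$ of degree $s$ in independent Gaussian variables, or in
independent signs, satisfies $\|f\|_k\le(k-1)^{s/2}\|f\|_2$ for $k\ge2$
(hypercontractivity; O'Donnell 2014). This proves (b).

For part (c), write $X=EX+\xi$, where $|EX|\le\kappa_1$. The terms that
contain $EX$ have degree at most two in $\xi$, and (\ref{A20}) bounds them by
$C_kd^{1/2}|T|$. In $\langle T,\xi^{\otimes3}\rangle$, the terms with three
distinct indices contribute at most $C_k|T|$, by three applications of
(\ref{A2}). The remaining terms have the form $\sum_a\xi_a^2\,v_a^T\xi$ with
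$\sum_a|v_a|^2\le9|T|^2$. They contribute at most
$C_k\sum_a|v_a|\le3C_kd^{1/2}|T|$. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop4}}

We condition on $U_i$ and $J$ as before. Now $z_j=X_j$. Put
$\sigma=(d/N)^{1/2}\in[N^{-1/2},1]$, $Y_j^\circ=Y_j-b'(\alpha)$,
$\beta^*=(\alpha,0,\ldots,0)^T$ and $T_0=EX^{\otimes3}$. Let $\mu$ be the
common mean of the $K_j$, $j\in J$, and let $\nu=|J|\mu\asymp N$. Taking
$T=T_0$ in (\ref{b4}) shows that $\gamma=|T_0|^2\le C\tau$ and
$\psi(X_i)\prec\tau$. We choose $R\ge|\alpha|$.

\textsl{Step 1: Fitted values.} On $\cE_A$, strong convexity and (\ref{A2})
give
$$
cN|\beta^A-\beta^*|\le\Big|\sum_{j\notin A}K_jY_j^\circ z_j\Big|
\prec(Nd)^{1/2},
$$
so $|\beta^A-\beta^*|\prec\sigma$. For $|A|\le3$, $l\notin A$ and
$B=A\cup\{l\}$, it follows from (\ref{A6}), (\ref{A1}) and (\ref{A3}) that
\begin{equation} \label{A22}
z_l^T\beta^A-\alpha=z_l^T(\beta^B-\beta^*)+rz_l^T\bar S^{-1}z_l\prec\sigma .
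\end{equation}
Also $1-\rho_j\prec\sigma^2$, by the definition of $\rho$. Hence
$a_j^i\rho_j^3-K_jb_3\prec\sigma$, and (\ref{A1}) and (\ref{A18}) yield
\begin{equation} \label{A23}
\|T_j-\mu b_3T_0\|_k\le C_k\sigma\tau^{1/2}.
\end{equation}

\textsl{Step 2: Inverse Hessian.} Let $i\in A$, $|A|\le2$ and $V=\nu b_2M^A$,
so that $\|V\|_{\rm op}\le C$. Fix a unit vector $v$, and put $v'=(I-V)v$. For
$j\notin A$, (\ref{A10}) with $l=j$ and (\ref{A3}) give
$z_j^TM^Av\prec N^{-1}+\eps^2$. Hence $z_j^Tv'\prec1$. On $\cE_A$,
$$
(V^{-1}-I)v=\Big(\frac1\nu\sum_{j\notin A}K_jz_jz_j^Tv-v\Big)
+\frac1{\nu b_2}\sum_{j\notin A}K_j\{b''(z_j^T\beta^A)-b_2\}(z_j^Tv)z_j .
$$
The first term has norm $O_\prec(\sigma)$, by (\ref{A2}). The inner product of
the second with $v'$ is $O_\prec(\sigma)$, by (\ref{A22}). Since
$(I-V)(V^{-1}-I)=V^{-1}(I-V)^2$, we have
$|v'|^2\le\|V\|_{\rm op}\,v'^T(V^{-1}-I)v\prec\sigma$. By (\ref{A1}), for every
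fixed vector $v$,
\begin{equation} \label{A24}
\|(V-I)v\|_k\le C_k\sigma^{1/2}|v| .
\end{equation}
Changing one tensor factor at a time, and applying (\ref{A24}) to the vectors
$T_0(\cdot,a,a')$, we get
$$
|V^{\otimes3}T_0-T_0|\le C\Big\{\sum_{a,a'}|(V-I)T_0(\cdot,a,a')|^2\Big\}^{1/2}
\prec(\sigma\tau)^{1/2}.
$$

\textsl{Step 3: The cubic sum.} Take $A=\{i,j\}$ in Step 2, and use
(\ref{A23}) and (\ref{A1}). The tensor
$(M^{ij})^{\otimes3}T_j-(\nu b_2)^{-3}\mu b_3T_0$ has $L^k$ norm at most
$C_k(\sigma\tau)^{1/2}/N^3$, and is independent of $z_i$. By (\ref{A3}),
(\ref{A17}) and (\ref{A15}),
\begin{equation} \label{A25}
\|F-b_3b_2^{-3}\nu^{-2}\psi(X_i)\|_2\le C\sigma^{1/2}\tau/N^2 .
\end{equation}
We have $\nu/\nu(u)=|J|/(n\pi)$, where $\pi=P(|U-u|\le h_*)$. Given $U_i$
alone, $|J|$ is binomial with parameters $n-1$ and $\pi$, so this ratio is
within $CN^{-1/2}\le C\sigma$ of $1$ in $L^2$. After removing the conditioning
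on $J$, we may therefore replace $\nu$ by $\nu(U_i)$ in (\ref{A25}), on the
event $cN\le|J|\le CN$. By (\ref{A22}), the residual $r=Y_i-\hat m_i$ equals
$Y_i^\circ+O_\prec(\sigma)$. Now (\ref{A14}) and the Cauchy--Schwarz
inequality prove (\ref{d2}).

\textsl{Step 4: The criteria.} By (\ref{c5}), $\Delta_i\prec\sigma$. For the
deviance, (\ref{b3}) and the mean value theorem show that the $i$th term of
$\ErrCV-\ErrA$ is $-2\{Y_i^\circ+O_\prec(\sigma)\}\Delta_i$. By (\ref{A14})
and (\ref{A25}), it differs from
$$
b_3b_2^{-3}(Y_i^\circ)^3\psi(X_i)/\nu(U_i)^2
$$
by at most $C\sigma^{1/2}\tau/N^2$ in the norm $\|\cdot\|_{1,\cG}$. The
displayed variables are independent over $i$, with standard deviation
$O(\tau/N^2)$. Since $E(Y_i^\circ)^3=b_3$, their sum has mean
$b_3^2b_2^{-3}\gamma\Omega$. As $n^{-1/2}\le\sigma^{1/2}$, (\ref{d3}) follows.

For the quadratic loss, put $m_i^*=\hat m_i-rH_i/(1-H_i)$ and
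$s_i=\hat\theta_i-\hat\theta_i^{-i}$. The $i$th term of $\ErrFZ$ is
$(Y_i-m_i^*)^2$, and $m_i^*=\hat m_i-b''(\hat\theta_i)(s_i+\Delta_i)$. Use
(\ref{A6}) and (\ref{A9}), and apply (\ref{A24}) with $A=\{i\}$, conditionally
on $z_i$. This gives
$$
s_i=r(z_i^TM^iz_i+z_i^Te)
=\frac{Y_i^\circ|X_i|^2}{\nu b_2}+O_\prec(\sigma^{5/2}).
$$
By Taylor's formula,
$$
b'(\hat\theta_i^{-i})-m_i^*=b''(\hat\theta_i)\Delta_i
+\tfrac12b'''(\hat\theta_i)s_i^2+O_\prec(\sigma^6).
$$
The $i$th term of $\ErrFZ-\ErrCV$ is this difference multiplied by
$2Y_i-m_i^*-b'(\hat\theta_i^{-i})=2Y_i^\circ+O_\prec(\sigma)$. By (\ref{A14}),
(\ref{A22}), (\ref{A25}) and $\tau\le d^2$, it differs from
$$
b_3b_2^{-2}(Y_i^\circ)^3\{|X_i|^4-\psi(X_i)\}/\nu(U_i)^2
$$
by at most $C\sigma^{1/2}d^2/N^2$ in the norm $\|\cdot\|_{1,\cG}$. These
variables are independent, with standard deviation $O(d^2/N^2)$. Summing as
before proves (\ref{d4}). \hfill$\Box$

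\subsection*{Proof of Proposition \ref{prop5}}

In case (a), $\tau=d$ is a cubic index by Proposition \ref{prop3}, and
$\gamma\ge d$ by (\ref{d1}).

In case (b), the coordinates of $X$ are orthonormal, and $v^TX$ is a
polynomial of degree at most two in independent signs. Hypercontractivity
gives $\|v^TX\|_k\le(k-1)|v|$ for $k\ge2$. So (B2) holds, and (B3) holds
because $Y$, $\theta$ and $b'$ are bounded. Split $X$ into two independent
blocks: the $d_1$ interactions, and the remaining coordinates. The part of
$\langle T,X^{\otimes3}\rangle$ that involves only the first block has $L^k$
norm at most $C_kd_1^{3/4}|T|$, by (\ref{A20}). The part that involves only
the second has norm at most $C_kd^{1/2}|T|$, by Proposition \ref{prop3}(c).
For a mixed part, condition on the block that appears once, apply (\ref{A20})
with $s=2$, and then use (\ref{A21}). This again gives $C_kd^{1/2}|T|$. Hence
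$\tau$ is a cubic index.

A product of three nonconstant coordinates has mean $1$ if they are
interactions whose index pairs form a triangle, and has mean $0$ otherwise.
Therefore
$$
\gamma=3d-2+d_0(d_0-1)(d_0-2)\ge\max(d,d_1^{3/2})=\tau .
$$

In both cases, the leading term in (\ref{d2}) has a mean of absolute value
$|b_3|\gamma\Omega/(2nb_2^2)\ge c\tau/N^2$, and has $L^2$ norm $O(\tau/N^2)$.
The leading term in (\ref{d3}) is at least $cn\tau/N^2$. If $d\le c_*N$, the
two remainders are at most $Cc_*^{1/4}$ times these lower bounds, and
$P(\cG^c)\le C/n\le Cc_*$. For $c_*$ small, the triangle and Cauchy--Schwarz
inequalities give the first lower bound, and Markov's inequality gives the
second. \hfill$\Box$

\end{document}
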